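\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}

\title{Compressible Preference Flips:\\ Description Length and the Limits of Label Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
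Guarantees for learning from flipped preferences usually count the flips. When a fixed fraction is flipped in a
feature-dependent way, Reliability-Weighted DPO needs an initial fit that is already consistent. We ask how
\emph{complicated} a flip set must be to hide the true preference. For any design and reward class, we prove that
the description length needed to confuse two Bradley--Terry models equals an explicit distance between their
label entropies, up to a square-root remainder. A maximum-entropy estimator attains this limit with no initial
fit. In a linear-index model with bounded margins, flips describable in $H$ nats give minimax error
$n^{-1/2}+H/n$, even when nearly half the labels are flipped. Clean-label efficiency can be guaranteed exactly
when $H=o(\sqrt n)$, and for $H$ proportional to $n$ we find the exact limiting error. When the signal grows
there is a sharp threshold. The direction is recoverable if $H$ is below the total entropy of the annotators'
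own noise, and above that level it can be hidden from every estimator.
\end{abstract}

\section{Introduction}

Errors in preference data can be systematic. A judge may invert its verdict on one topic, or an interface may
swap the responses in one batch. Such a fault flips many labels, but a short rule says which ones.

Existing analyses make no use of this brevity (Section~\ref{sec:related}). Reliability-Weighted DPO
\citep[RW-DPO;][]{luo2026} allows any flip set determined by the features, provided the initial fit is
consistent. Its authors explain the proviso with a wedge: flip the comparisons on which the true direction and a
decoy disagree, and the fit is drawn to the decoy. Yet the wedge leaves evidence. The labels still look like coin
tosses along the true boundary, and they change abruptly along the false one. To conceal this, the flips would
have to imitate coin tosses along the false boundary, which no short rule can do. This suggests our question:
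\emph{how long must the description of a flip set be before it can hide the true preference?}

The answer comes from two opposing facts. Flips cannot make a label more predictable than it was. Flips
describable in $H$ nats cannot make the whole label sequence harder to predict by more than $H$ nats. A calibrated
forecast of the reported labels therefore reveals the entropies of the clean labels, up to a total error of
about $H$.

The paper contributes:
\begin{enumerate}[leftmargin=*,nosep]
\item \textbf{A contamination model} (Section~\ref{sec:model}) that measures a flip set by its code length.
\item \textbf{A maximum-entropy estimator} (Sections~\ref{sec:method}--\ref{sec:alg}) that needs neither an
initial fit nor the value of $H$.
\item \textbf{The exact cost of confusing two models} (Theorems~\ref{thm:limit}--\ref{thm:main}), for every
design and reward class.
\item \textbf{Sharp limits for a linear index} (Theorems~\ref{thm:rate}--\ref{thm:threshold}): the minimax rate,
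the efficiency boundary, the limiting error and the threshold under a growing signal.
\end{enumerate}

\section{Related work}
\label{sec:related}

\begin{table}[t]
\centering\small
\caption{Guarantees under feature-dependent flips, at fixed dimension. Rates are for bounded margins and omit the
sampling error.}
\label{tab:compare}
\begin{tabular}{@{}llll@{}}
\toprule
Method & Flip set & Initial fit & Guarantee\\
\midrule
R3M & $s$ comparisons & none & $\sqrt{s/n}$\\
RW-DPO & any & consistent & direction, if signal $\gg\log n$\\
Two-part code & length $H$ & none & $\sqrt{H/n}$\\
\textbf{This paper} & length $H$ & none & $H/n$, optimal; sharp threshold\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Random flips.} The likelihood of \citet{copas1988} and rDPO \citep{chowdhury2024} model a flip rate
that does not depend on the features. Bounded-noise theory \citep{massart2006} lets the rate vary but keeps it
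below one half. A systematic fault has flip probability one on part of the feature space.

\paragraph{Counted and structured corruption.} R3M \citep{bukharin2024} is consistent in a tabular model when
$o(n)$ comparisons are corrupted. For linear regression, \citet{diakonikolas2026} obtain consistency at a constant
level of response contamination, and show that non-uniform contamination rules it out. \citet{foygel2014} recover
signals from linear measurements with structured additive corruption, whose size they measure by Gaussian
complexity. Opponents of limited entropy appear in repeated games \citep{neyman1999}.

\paragraph{The closest guarantees.} The reliability model, the growing-signal regime and the wedge are from
\citet{luo2026}. Their theorem and ours have incomparable hypotheses: they assume a consistent start, and we
assume compressible flips. Applied to the pair of parameter and flip set, the two-part codes of \citet{barron1991}
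give squared Hellinger error of order $(H+\log n)/n$. At bounded margins, that argument already gives consistency
for $H=o(n)$ (Table~\ref{tab:compare}). To our knowledge, the linear dependence on $H$, its exact constant and
the thresholds are new.

\paragraph{Tools.} Our lower bounds use soft covering \citep{wyner1975,han1993}, in the one-shot form of
\citet{hayashi2006} and \citet{cuff2013}. Our forecasts are built by defensive forecasting \citep{vovk2005}.
Competing with experts that tone down the forecaster's own prediction is an idea of \citet{vovk2007}, and
\citet{foster2023} study calibrated forecasts that match a given forecaster. We prove the versions we need.

\section{Background: reliability weights}

In DPO \citep{rafailov2023}, a parameter $\theta\in\Theta$ assigns a margin $d_i(\theta)$ to each of $n\ge8$
comparisons. Let $\sigma$ be the logistic function, and put $\ell=-\log\sigma$, $g(t)=\tanh(t/2)$ and
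$\sign(0)=1$. Given the features $\phi_1,\dots,\phi_n$, the clean labels $\widetilde Y\in\{\pm1\}^n$ have law
$P_{d^*}$, where $d^*=d(\theta^*)$ and $P_d(y)=\prod_i\sigma(y_id_i)$.

Label $i$ is reported faithfully with probability $w_i^*\in[0,1]$ and reversed otherwise. The weights may depend
on all the features and on $\theta^*$, but not on $\widetilde Y$. The reported labels $Y$ then have law
$P_{d^*,w^*}$, where
\[
P_{d,w}(y)=\prod_i\big[w_i\sigma(y_id_i)+(1-w_i)\sigma(-y_id_i)\big].
\]
For binary weights we write $P_{d,\cF}$, with $\cF=\{i:w_i=0\}$ the flip set. A \emph{flip rule} is a measurable
map from the features to a flip set. Logarithms are natural. Through Section~\ref{sec:general} the features are
held fixed and $C$ denotes an absolute constant.

\section{A contamination model with a description length}
\label{sec:model}

A \textbf{code} is a probability distribution $\mu$ on the subsets of $\{1,\dots,n\}$. It is known to the learner
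and may depend on the features. The \textbf{length} of a flip set is $H(\cF)=-\log\mu(\cF)$. For example, sets cut
out by a class of VC dimension $V$ admit lengths at most $V\log(n+1)$, however many comparisons they contain. If
each of $m$ annotators is either honest or contrarian, length $m\log2$ suffices. Mixing $k$ codes adds at most
$\log k$, so the learner need not know which kind of fault has occurred.

Let $a(t)=\sigma(-|t|)$ be the probability that a clean label contradicts its margin $t$, and let $h(t)$ be the
binary entropy of $a(t)$. For margin vectors define
\[
\cE(d)=\sum_ih(d_i),\qquad D(d,d')=\sum_i\big(h(d_i)-h(d_i')\big)_+,
\]
and the \textbf{entropy distance}
\[
\Delta(d,d')=\max\{D(d,d'),\,D(d',d)\}.
\]
We call $\cE^*=\cE(d^*)$ the \emph{noise entropy}.

\begin{lemma}[The entropy distance]
\label{lem:dist}
Both $D$ and $\Delta$ satisfy the triangle inequality, and $D(d,d')-D(d',d)=\cE(d)-\cE(d')$. The function $h$ is
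even, $1$-Lipschitz and strictly decreasing in $|t|$. For each $A>0$ there is $c_A>0$ such that
\begin{equation}
\label{eq:hlower}
|h(s)-h(t)|\ge c_A|s^2-t^2|\qquad\text{whenever }|s|,|t|\le A.
\end{equation}
\end{lemma}

Thus $\Delta$ is a metric on absolute margins. In a linear model with a continuous design these determine
$\theta$ up to sign. The sign needs a further condition, since $P_{d,\cF}=P_{-d,\cF^c}$. We will fix it by
requiring the flips to be a minority.

\section{Method: maximizing the entropy}
\label{sec:method}

Let $\cN\subseteq\Theta$ be a set of $N$ parameters such that every $\theta\in\Theta$ has some $\theta'\in\cN$
with $\|d(\theta)-d(\theta')\|_\infty\le1/n$. Put $T=1+N+n$. Section~\ref{sec:alg} constructs forecast margins
$f_1,\dots,f_n$, where $f_i$ predicts $Y_i$ from the features and the earlier labels.

If $\theta$ is the truth, a calibrated forecast cannot be persistently more confident than $\theta$. We measure
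excess confidence by
\[
U(d,f)=\sum_i\Big(\sqrt{a(d_i)}-\sqrt{a(f_i)}\Big)_+^2 .
\]
The estimator discards the parameters refuted in this way and returns the \emph{least confident} survivor:
\begin{equation}
\label{eq:est}
\widehat K=\{\theta\in\cN:U(d(\theta),f)\le3\log T\},\qquad
\hat\theta\in\argmax_{\theta\in\widehat K}\cE(d(\theta)).
\end{equation}
If $\widehat K$ is empty, $\hat\theta$ is any element of $\cN$. Write $\hat d=d(\hat\theta)$. In the wedge example
the decoy fails because it predicts coin tosses on comparisons whose labels can be forecast.

\section{Algorithm}
\label{sec:alg}

\subsection{The forecast step}

We start from a strictly positive law $Q$ on $\{\pm1\}^n$. Given a code, we take
\begin{equation}
\label{eq:Q}
Q=\frac1N\sum_{\theta\in\cN}\sum_{\cF}\mu(\cF)\,P_{d(\theta),\cF}.
\end{equation}
Let $v(t)=\sum_{y=\pm1}\sigma(yt)\ell(yt)^2$, and let $[t]_s$ be $t$ clipped to $[-|s|,|s|]$. There are $T$
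bettors, each with initial wealth $W_j=1$. If the forecast at comparison $i$ is $t$ and the label is $y$, bettor
$j$'s wealth is multiplied by a factor $b_{ji}(t,y)$:
\begin{align}
&Q(y\mid Y_1,\dots,Y_{i-1})/\sigma(yt) &&\text{for one bettor},\tag{B1}\\
&\sigma\big(y[t]_{d_i(\theta)}\big)/\sigma(yt) &&\text{for each }\theta\in\cN,\tag{B2}\\
&\exp\Big\{\frac{h(t)-\ell(yt)}{k}-\frac{v(t)}{2k^2}\Big\} &&\text{for each }k=1,\dots,n.\tag{B3}
\end{align}
The first profits if the forecasts are worse than $Q$. The second kind profits if they are wrongly more confident
than $\theta$. The third kind profits if their entropy exceeds their log-loss. Let
$S_i(t,y)=\sum_jW_jb_{ji}(t,y)$, computed from the current wealths.

\begin{lemma}[A neutral forecast]
\label{lem:neutral}
The equation $S_i(t,1)=S_i(t,-1)$ has a smallest real root $f_i$. With these forecasts, $\sum_jW_j\le T$ at all
times, for every label sequence.
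\end{lemma}

\subsection{Flags, the refit and the full procedure}

The sign of $f_i$ estimates the reported preference, and that of $\hat d_i$ estimates the true one. We flag the
comparisons on which they differ. For a linear index, a final DPO fit to the corrected labels removes a
logarithmic factor. It omits the close calls, whose flags are the least reliable.

\begin{algorithm}[h]
\caption{Maximum-entropy label correction}
\label{alg:main}
\begin{algorithmic}[1]
\Require features, labels $Y$, net $\cN$, base law $Q$, cut $c>0$
\For{$i=1,\dots,n$}
\State compute $f_i$ by Lemma~\ref{lem:neutral}, then set $W_j\gets W_jb_{ji}(f_i,Y_i)$ for every $j$
\EndFor
\State compute $\hat\theta$ by \eqref{eq:est}, and set $\widehat\cF\gets\{i:\sign f_i\ne\sign\hat d_i\}$
\State if $|\widehat\cF|>n/2$, negate $\hat\theta$ and complement $\widehat\cF$ \Comment{linear index only}
\State $Y'\gets Y$ reversed on $\widehat\cF$, \quad $I\gets\{i:|\hat d_i|>c\}$
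\State $\check\theta\gets$ a minimizer over $\Theta$ of $\Psi_I(\theta)=n^{-1}\sum_{i\in I}\ell(Y_i'd_i(\theta))$
\State \Return $\hat\theta$, $\widehat\cF$, $\check\theta$
\end{algorithmic}
\end{algorithm}

\section{Theoretical analysis}

Sections~\ref{sec:limit} and~\ref{sec:general} give matching bounds in the entropy distance.
Section~\ref{sec:linear} turns them into statements about the parameter and the flags. Appendix~\ref{app:lemmas}
states three supporting lemmas, and Appendix~\ref{app:proofs} contains all proofs.

\subsection{Information limit for compressible flips}
\label{sec:limit}

\begin{theorem}[The cost of confusion]
\label{thm:limit}
Let $d^1,\dots,d^k\in\Real^n$. Let $\bar d$ be any vector with $|\bar d_i|=\min_j|d_i^j|$, and put
$J=\cE(\bar d)-\min_j\cE(d^j)$. If an integer $M$ satisfies
\[
\log M\ge J+9\log n\,\sqrt{\cE(\bar d)+\log^2n},
\]
then there are flip sets $\cF_{jm}$ such that
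\[
\TV\Big(\frac1M\sum_{m=1}^MP_{d^j,\cF_{jm}},\ P_{\bar d}\Big)\le\frac5n\qquad\text{for every }j.
\]
For $k=2$, $J=\Delta(d^1,d^2)$.
\end{theorem}

The uniform code on this list gives each set length at most $\log(kM)$. So about $\Delta(d^1,d^2)$ nats suffice
to make two models indistinguishable.

\subsection{A matching guarantee for any reward class}
\label{sec:general}

Put $\Lambda=\log n\log T$ and $r(x)=\sqrt{\Lambda(x+\Lambda)}$, and let $\cL=-\log Q(Y)$. For binary weights let
\[
\cS=\{i:\sign f_i\ne(2w_i^*-1)\sign d_i^*\}
\]
be the set of comparisons on which the forecast has the wrong sign.

\begin{theorem}[Estimation, non-asymptotic]
\label{thm:main}
Fix any features and any $\theta^*\in\Theta$.
\begin{enumerate}[label=(\alph*),leftmargin=*,nosep]
\item For any positive $Q$ and any $w^*\in[0,1]^n$, with probability at least $1-3/n$,
\[
\cE(\hat d)\ge\cE^*-1,\qquad \Delta(\hat d,d^*)\le\cL-\cE^*+Cr(\cL).
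\]
\item Suppose $w^*$ is binary, $H(\cF^*)\le H$ and $Q$ is given by \eqref{eq:Q}. With probability at least
$1-6/n$, the bounds in (a) hold and
\[
\Delta(\hat d,d^*)\le H+Cr(\cE^*+H),\qquad \sum_{i\in\cS}g(d_i^*)^2\le4H+18\log T.
\]
\end{enumerate}
\end{theorem}

If $\Theta$ has two elements, (b) selects the right one as soon as their entropy distance exceeds $H$ by the
remainder. Together with Theorem~\ref{thm:limit}, this shows that \emph{the entropy distance is the description
length needed to confuse two models}. Part (a) also covers ties and graded reliability. There the error is
bounded by the amount by which the log-loss of $Q$ exceeds the noise entropy.

\subsection{Sharp limits in the linear-index model}
\label{sec:linear}

\begin{assumption}[Linear index]
\label{ass:linear}
$d_i(\theta)=\phi_i^\top\theta$, where the $\phi_i\in\Real^p$ are i.i.d.\ with a bounded density, $\|\phi_i\|\le B$,
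and $p$ is fixed. The set $\Theta$ is a closed ball centred at $0$, and $\cN$ is a deterministic $1/(Bn)$-net of it
with $\log N=O(\log n)$. The law $Q$ is given by \eqref{eq:Q}.
\end{assumption}

\begin{assumption}[A compressible minority]
\label{ass:flips}
The weights are binary. For a fixed $\rho\in(0,\frac12)$ and a deterministic sequence $H_n$, we have
$|\cF^*|\le\rho n$ and $H(\cF^*)\le H_n$ with probability tending to one.
\end{assumption}

\paragraph{Bounded margins.} Let $\hat\theta^{\mathrm{or}}$ be the maximum likelihood estimator over $\Theta$
computed from the clean labels.

\begin{theorem}[Minimax rate and oracle efficiency]
\label{thm:rate}
Let Assumptions~\ref{ass:linear}--\ref{ass:flips} hold with $\Theta$ fixed and $H_n=o(n)$. Let
$\theta^*=\theta_n^*$ converge to an interior point $\theta_0\ne0$.
\begin{enumerate}[label=(\alph*),leftmargin=*,nosep]
\item \emph{(flags)} $|\widehat\cF\triangle\cF^*|/n=O_P\big(\{(H_n+\log n)/n\}^{1/3}\big)$.
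\item \emph{(rate)} For every small enough fixed cut, $\|\check\theta-\theta^*\|=O_P(n^{-1/2}+H_n/n)$.
\item \emph{(efficiency)} If $H_n=o(\sqrt n)$, take a cut $c_n\to0$ with $H_n+\log n=o(c_n^2\sqrt n)$. Then
$\check\theta-\hat\theta^{\mathrm{or}}=o_P(n^{-1/2})$.
\item \emph{(optimality)} There are codes for which no estimator has error $o_P(n^{-1/2}+H_n/n)$ along all such
sequences of parameters and flip rules. If $H_n\ne o(\sqrt n)$, there are codes for which no estimator is within
$o_P(n^{-1/2})$ of $\hat\theta^{\mathrm{or}}$ along all of them.
\end{enumerate}
\end{theorem}

\citet{luo2026} show that a comparison with bounded margin cannot be reliably classified from its own label.
Part (a) nevertheless classifies almost every comparison correctly, because the other labels reveal the rule.

\paragraph{Lengths proportional to $n$.} Let $\|u-\theta\|_\pm=\min\{\|u-\theta\|,\|u+\theta\|\}$. For a nonempty
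compact $K\subseteq\Theta$ define
\[
J(K)=\Ex\max_{\theta\in K}h(\phi^\top\theta)-\min_{\theta\in K}\Ex h(\phi^\top\theta),\qquad
\rad K=\min_{u\in\Real^p}\max_{\theta\in K}\|u-\theta\|_\pm,
\]
and put $\varrho(R)=\sup\{\rad K:J(K)\le R\}$.

\begin{theorem}[Exact limiting error]
\label{thm:exact}
Let Assumption~\ref{ass:linear} hold with $\Theta$ fixed, and let $R,t>0$.
\begin{enumerate}[label=(\alph*),leftmargin=*,nosep]
\item If $t>\varrho(R)$, then for every sequence of codes some estimator $\bar\theta$ satisfies
$\Prob(\|\bar\theta-\theta^*\|_\pm>t)\to0$, uniformly over $\theta^*\in\Theta$ and flip rules of length at most $Rn$.
\item If $t<\varrho(R')$ for some $R'<R$, there are codes for which no estimator does so.
\end{enumerate}
\end{theorem}

Since $\varrho$ is monotone, $\varrho(R)$ is the exact limiting error for all but countably many $R$. This theorem
places no bound on the number of flips.

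\paragraph{Growing signal.} Now let $\phi$ be uniform on the unit ball with $p\ge2$, and let $\nu$ be the density
of one coordinate. Let $\Theta$ have radius $n$. Write $\theta^*=\kappa_n\vartheta$ with $\|\vartheta\|=1$,
$\kappa_n\to\infty$ and $\kappa_n=o(n/\log^2n)$. The noise entropy is then asymptotic to
\[
H_n^*=\frac{\pi^2}{3}\,\nu(0)\,\frac n{\kappa_n}.
\]

\begin{theorem}[Sharp threshold]
\label{thm:threshold}
In this setting let Assumptions~\ref{ass:linear}--\ref{ass:flips} hold, with $H_n/H_n^*\to\gamma\in[0,\infty)$.
\begin{enumerate}[label=(\alph*),leftmargin=*,nosep]
\item \emph{(scale)} $(1+\gamma)^{-1}-o_P(1)\le\|\hat\theta\|/\kappa_n\le1+o_P(1)$. Conversely, let
$0<\gamma'<\gamma$. For some code, a mixture of admissible flip rules brings the data within total variation
$o(1)$ of clean data from $\theta^*/(1+\gamma')$.
\item \emph{(below the threshold)} If $\gamma<1$, then with probability tending to one,
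\[
\angle(\hat\theta,\vartheta)\le C_{\gamma,p}\Big(\frac{H_n}n+\frac{\log n}{\sqrt{n\kappa_n}}\Big),\qquad
\frac{|\widehat\cF\triangle\cF^*|}n\le\frac{C_{\gamma,p}}{\kappa_n}.
\]
\item \emph{(above the threshold)} If $\gamma>1$ and $0<t<\pi\rho$, there is a code under which every estimator
has angle error at least $t$ with probability at least $\frac12-o(1)$, for some $\vartheta$ and some admissible
flip rule.
\end{enumerate}
\end{theorem}

The angle error thus jumps from $O(1/\kappa_n)$ to a constant when the length crosses the noise entropy. A smaller
$\kappa_n$ raises the threshold, so noisier annotators protect against more complicated faults.

\section{Examples}

\paragraph{The wedge is harmless.} Let $\cF^*=\{i:\sign\phi_i^\top\theta^*\ne\sign\phi_i^\top u\}$ for an unknown
decoy $u$ at a fixed acute angle to $\theta^*$. By Sauer's lemma the sample has at most $(n+1)^{2p}$ wedges, so the
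uniform code on them gives $H_n=O(\log n)$. At bounded margins, Algorithm~\ref{alg:main} with a suitable cut is
asymptotically equivalent to the clean-label fit. Under a growing signal it recovers both direction and scale,
although about half the close calls are flipped. \citet{luo2026} remark that flips among close calls bias every
estimator of the scale. By Theorem~\ref{thm:threshold}(a), this can be forced exactly when $\gamma>0$.

\paragraph{So is every fixed region.} For consistency alone, the learner needs no knowledge of the fault.

\begin{corollary}[A universal code]
\label{cor:borel}
Let Assumption~\ref{ass:linear} hold with $\Theta$ fixed. One sequence of codes has the following property. For
every interior $\theta^*\ne0$ and every Borel set $\mathcal A$ with $\Prob(\phi\in\mathcal A)<\frac12$, if
$\cF^*=\{i:\phi_i\in\mathcal A\}$, then $\hat\theta\to\theta^*$ and $|\widehat\cF\triangle\cF^*|/n\to0$ in
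probability.
\end{corollary}

\section{Conclusion}

To pass one preference model off as another, a flip set must supply the entropy by which they differ. This
determines the minimax rate, the boundary of oracle efficiency and a threshold at the entropy of the annotators'
noise.

The results have three limitations. The flips may not depend on the realized clean labels. The lower bounds are
worst cases over codes, so particular incompressible faults, such as independent flips at a known rate, can still
be corrected. Finally, the algorithm enumerates a net of size exponential in $p$ and must evaluate $Q$. An
efficient high-dimensional version remains open.

\subsection*{AI use statement}
This paper, including its proofs, was written by an AI system. It reports no experiments.

\appendix

\section{Supporting lemmas}
\label{app:lemmas}

Write $L=\log n\ge2$ and $V(d)=\sum_iv(d_i)$. Fix $\theta^\circ\in\cN$ whose margins $d^\circ$ satisfy
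$\|d^\circ-d^*\|_\infty\le1/n$. Since $\ell$ and $h$ are $1$-Lipschitz,
\begin{equation}
\label{eq:net}
P_{d^*,w}\le e\,P_{d^\circ,w}\ \text{ for every }w,\qquad \sum_i|h(d_i^\circ)-h(d_i^*)|\le1.
\end{equation}

\begin{lemma}[Concentration of the log-loss]
\label{lem:conc}
For every $d\in\Real^n$, $V(d)\le L\cE(d)+L^2$. If $Z\sim P_d$, then with probability at least $1-2/n$,
\[
\big|-\log P_d(Z)-\cE(d)\big|\le4L\sqrt{\cE(d)+L^2}.
\]
\end{lemma}

\begin{lemma}[Soft covering]
\label{lem:cover}
Let $|\bar d_i|\le|d_i|$ for all $i$. Put $q_i=\{1-g(\bar d_i)/g(d_i)\}/2$, with $q_i=0$ if $d_i=0$. Let $\cF$
contain each $i$ independently with probability $q_i$. Draw $\widetilde Y\sim P_d$ independently, and let $Y$ be
$\widetilde Y$ reversed on $\cF$. Then $Y\sim P_{\bar d}$. Put $\imath=\log P_d(\widetilde Y)-\log P_{\bar d}(Y)$.
For every integer $M\ge1$ and all $\tau,s\ge0$, there are sets $\cF_1,\dots,\cF_M$ of size at most $s$ with
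\[
\TV\Big(\frac1M\sum_mP_{d,\cF_m},\,P_{\bar d}\Big)\le\Prob(\imath>\tau)+\frac12\sqrt{e^\tau/M}+\Prob(|\cF|>s).
\]
\end{lemma}

\begin{lemma}[Entropy sandwich]
\label{lem:sandwich}
For every label sequence,
\begin{equation}
\label{eq:sandwich}
\cE(f)\le\cL+Cr(\cL),\qquad D(d(\theta),f)\le Cr(\cL)\quad\text{for all }\theta\in\widehat K.
\end{equation}
Moreover, for every $w^*\in[0,1]^n$, $\Prob(\theta^\circ\notin\widehat K)\le e/n$.
\end{lemma}

\section{Proofs}
\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:dist}]
Use $(x+y)_+\le x_++y_+$ and $x_+-(-x)_+=x$. The claims about $h$ follow from $h'(t)=-t\sigma(t)\sigma(-t)$. In
particular, the derivative of $h$ with respect to $t^2$ is $-\sigma(t)\sigma(-t)/2$, which gives \eqref{eq:hlower}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:neutral}]
Every factor is positive, is continuous in $t$ and satisfies $\sum_y\sigma(yt)b_{ji}(t,y)\le1$. For (B1) and (B2)
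this is an equality. For (B3) it follows from $e^{-x}\le1-x+x^2/2$ for $x\ge0$. Hence
\[
\sigma(t)S_i(t,1)+\sigma(-t)S_i(t,-1)\le\sum_jW_j.
\]
As $t\to\infty$, this bounds $S_i(t,1)$, while (B1) forces $S_i(t,-1)\to\infty$. As $t\to-\infty$ the roles are
exchanged. The roots therefore form a nonempty compact set. At a root, the display bounds both values by
$\sum_jW_j$, so total wealth never increases.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
If $x\ge1/n$, then $x\log^2x\le Lx\log(1/x)$. If $x<1/n$, then $x\log^2x\le L^2/n$, because this function increases
on $(0,e^{-2}]$. At most one outcome of each label has probability below $1/n$. This gives the bound on $V$.

Let $|\lambda|\le1/L$. We have $e^u\le1+u+u^2$ for $u\le1$. An outcome with $\lambda\ell(Z_id_i)>1$ has $\lambda>0$
and probability $x<1/n$, and it contributes $x^{1-\lambda}\le e/n$ to the exponential moment. Therefore
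\[
\Ex e^{\lambda\ell(Z_id_i)}\le\exp\{\lambda h(d_i)+\lambda^2v(d_i)+e/n\}.
\]
By Markov's inequality, for $0<\lambda\le1/L$ each one-sided deviation exceeds $\lambda V(d)+(e+L)/\lambda$ with
probability at most $1/n$. Take $\lambda=(\cE(d)+L^2)^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
The $Y_i$ are independent with means $(1-2q_i)g(d_i)=g(\bar d_i)$, so $Y\sim P_{\bar d}$. Take independent copies
$\cF_m$ of $\cF$, and put $Z_m(y)=P_{d,\cF_m}(y)/P_{\bar d}(y)$. For each $y$ this has mean one. The total variation
is half the $P_{\bar d}$-average of $|M^{-1}\sum_mZ_m-1|$.

Split $Z_m$ according to whether it exceeds $e^\tau$. The lower part has variance at most $e^\tau$, so its average
over $m$ has mean absolute deviation at most $\sqrt{e^\tau/M}$. For the upper part this deviation is at most twice
the mean, and the $P_{\bar d}$-average of that mean is $\Prob(\imath>\tau)$. Replacing each set larger than $s$ by
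$\emptyset$ adds at most $\Prob(|\cF|>s)$ to the expected total variation. Some realization is no worse than the
expectation.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sandwich}]
We use the following implication, valid for $x,y\ge0$ with $C'$ depending only on $C$:
\begin{equation}
\label{eq:self}
x\le y+Cr(x)\quad\Longrightarrow\quad r(x)\le C'r(y).
\end{equation}
Indeed $Cr(x)\le(x+\Lambda)/2+C^2\Lambda/2$, so $x\le2y+(1+C^2)\Lambda$. Also, Lemma~\ref{lem:conc} gives
$V(d)\log T\le r(\cE(d))^2$ for every $d$.

\emph{The forecasts have little entropy.} Each final wealth is at most $T$. For (B1) and (B3) this says
\begin{equation}
\label{eq:bets}
-\log P_f(Y)\le\cL+\log T,\qquad \cE(f)\le-\log P_f(Y)+\frac{V(f)}{2k}+k\log T.
\end{equation}
Take $k=\lceil\sqrt{V(f)/\log T}\rceil$, which lies in $\{1,\dots,n\}$ because $0<v\le8e^{-2}<\log T$. Then
$\cE(f)\le\cL+4r(\cE(f))$. By \eqref{eq:self}, $r(\cE(f))\le Cr(\cL)$, and the first bound follows.

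\emph{They dominate every survivor.} Let $\theta\in\widehat K$, $d=d(\theta)$, $a_i=a(d_i)$ and $\hat a_i=a(f_i)$.
If $\hat a_i<a_i$, concavity of the binary entropy gives $h(f_i)\ge(\hat a_i/a_i)h(d_i)$. Also
$h(d_i)\le2a_i\log(1/a_i)$, since $a_i\le\frac12$. Hence
\[
h(d_i)-h(f_i)\le2\log(1/a_i)\,(a_i-\hat a_i)\le4\sqrt{v(d_i)}\,\big(\sqrt{a_i}-\sqrt{\hat a_i}\big).
\]
By Cauchy--Schwarz, $D(d,f)\le4\sqrt{V(d)U(d,f)}\le7r(\cE(d))$. Since $\cE(d)\le\cE(f)+D(d,f)$, \eqref{eq:self}
gives $r(\cE(d))\le Cr(\cE(f))\le C'r(\cL)$. This proves the second bound.

\emph{The truth survives.} Work under $P_{d^\circ,w^*}$, with $a_i=a(d_i^\circ)$. Let $b_i$ be the realized factor
(B2) for $\theta^\circ$. If $\hat a_i\ge a_i$, then $b_i=1$. Otherwise let $\alpha_i$ be the probability that
$Y_i\ne\sign f_i$ given the past. Each label value has probability at least $a_i$, whatever $w_i^*$ is, so
$\alpha_i\ge a_i$. Therefore
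\begin{align*}
\Ex[b_i^{-1/2}\mid Y_1,\dots,Y_{i-1}]
&=\alpha_i\sqrt{\frac{\hat a_i}{a_i}}+(1-\alpha_i)\sqrt{\frac{1-\hat a_i}{1-a_i}}\\
&\le\sqrt{a_i\hat a_i}+\sqrt{(1-a_i)(1-\hat a_i)}\le1-\tfrac12\big(\sqrt{a_i}-\sqrt{\hat a_i}\big)^2.
\end{align*}
So $(\prod_ib_i)^{-1/2}e^{U(d^\circ,f)/2}$ has expectation at most one. As $\prod_ib_i\le T$, Markov's inequality
gives $\Prob\{U(d^\circ,f)>3\log T\}\le1/T\le1/n$. By \eqref{eq:net}, passing to the true law costs a factor $e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Apply Lemma~\ref{lem:cover} to $d=d^j$ with $s=n$ and $\tau=J+8L\sqrt{\cE(\bar d)+L^2}$. Since
$\cE(d^j)\le\cE(\bar d)$, Lemma~\ref{lem:conc} applied to $\widetilde Y$ and to $Y$ gives
$\Prob(\imath>\tau)\le4/n$. Also $\log M\ge\tau+2L$, so $\sqrt{e^\tau/M}\le1/n$. For $k=2$, note that
$\cE(\bar d)-\cE(d^1)=D(d^2,d^1)$, and symmetrically.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
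(a) Suppose $\theta^\circ\in\widehat K$. Then $\cE(\hat d)\ge\cE(d^\circ)$, so Lemma~\ref{lem:dist} and
\eqref{eq:sandwich} give
\begin{align*}
\Delta(\hat d,d^\circ)=D(\hat d,d^\circ)&\le D(\hat d,f)+D(f,d^\circ)\\
&=D(\hat d,f)+D(d^\circ,f)+\cE(f)-\cE(d^\circ)\le\cL-\cE(d^\circ)+Cr(\cL).
\end{align*}
Now apply \eqref{eq:net}.

(b) Write $P^*=P_{d^*,\cF^*}$. By \eqref{eq:Q} and \eqref{eq:net}, $Q\ge e^{-H-1}P^*/N$. Since
$P^*(Y)=P_{d^*}(\widetilde Y)$, Lemma~\ref{lem:conc} shows that with probability at least $1-2/n$,
\begin{equation}
\label{eq:loss}
\cL\le\cE^*+H+Cr(\cE^*).
\end{equation}
Substituting this in (a) proves the first claim.

For the second, the conditional affinity $\sum_y\sqrt{\sigma(yf_i)\Prob(Y_i=y)}$ is always at most one. For
$i\in\cS$ the two laws lie on opposite sides of a fair coin. The affinity is then at most that between the true law
and a fair coin, which is $(\sqrt{1+g_i}+\sqrt{1-g_i})/2\le1-g_i^2/8$ with $g_i=g(d_i^*)$. Membership in $\cS$ is
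determined by the past, so
\[
\Ex\Big[\sqrt{P_f(Y)/P^*(Y)}\,\exp\Big(\frac18\sum_{i\in\cS}g_i^2\Big)\Big]\le1.
\]
By \eqref{eq:bets}, $P_f(Y)/P^*(Y)\ge e^{-H-1}T^{-2}$. With probability at least $1-1/n$, the sum is therefore at
most $4H+4+8\log T+8L\le4H+18\log T$.
\end{proof}

\paragraph{Two facts used below.} First, suppose $\sign\hat d_i=\sign d_i^*$ whenever $|d_i^*|>t$. Such a
comparison is correctly classified unless it lies in $\cS$. On the event of Theorem~\ref{thm:main}(b), therefore,
\begin{equation}
\label{eq:flags}
|\widehat\cF\triangle\cF^*|\le\#\{i:|d_i^*|\le t\}+(4H+18\log T)/g(t)^2.
\end{equation}
Under Assumption~\ref{ass:linear}, negating a nonzero $\hat\theta$ complements $\widehat\cF$ almost surely. If one
of $\pm\hat\theta$ makes $o(n)$ flag errors and $|\cF^*|\le\rho n$, Algorithm~\ref{alg:main} selects that sign for
large $n$.

Second, in the lower bounds we apply Lemma~\ref{lem:cover} or Theorem~\ref{thm:limit} conditionally on the
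features, with a deterministic $M$. We take the first suitable list in a fixed ordering, or empty sets if the
hypotheses fail. Each position in the list is then a flip rule. A lower bound on the error probability under the
uniform mixture holds for at least one of these rules.

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
(a) The function $\Ex|\phi^\top u||\phi^\top u'|$ is continuous and positive on pairs of unit vectors. By the
uniform law of large numbers and \eqref{eq:hlower}, there is $c'>0$ such that, with probability tending to one,
\[
2\Delta(\hat d,d^*)\ge\sum_i|h(\hat d_i)-h(d_i^*)|\ge c'n\,\|\hat\theta-\theta^*\|\,\|\hat\theta+\theta^*\|.
\]
The larger norm is at least $\|\theta^*\|$. So Theorem~\ref{thm:main}(b) gives, for one choice of sign,
\begin{equation}
\label{eq:pilot}
\|\hat\theta-\theta^*\|=O_P(H_n/n+L/\sqrt n).
\end{equation}
This is $o_P(t)$ for $t=\{(H_n+L)/n\}^{1/3}$. Since $\Prob(|d_i^*|\le t)=O(t)$, the right side of \eqref{eq:flags} is
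$O_P(nt)$. This proves (a), and shows that the algorithm selects the sign in \eqref{eq:pilot}.

(b)--(c) For either choice of cut $c$, \eqref{eq:pilot} gives $B\|\hat\theta-\theta^*\|\le c/2$ with probability
tending to one. On that event
\[
\{i:|d_i^*|>2c\}\subseteq I\subseteq\{i:|d_i^*|>c/2\},
\]
and $Y_i'=\widetilde Y_i$ on $I\setminus\cS$. By Theorem~\ref{thm:main}(b), $|I\cap\cS|=O_P((H_n+L)/c^2)$. Let
$\Psi_{\mathrm{or}}$ be the average clean-label loss on all comparisons. Then
\[
\|(\nabla\Psi_I-\nabla\Psi_{\mathrm{or}})(\theta^*)\|\le\frac{B|I\cap\cS|}n+
\sup_\theta\Big\|\frac1{2n}\sum_i(\widetilde Y_i-g(d_i^*))\phi_i\,
\mathbf 1\{|\phi_i^\top\theta|\le c,\ |d_i^*|\le2c\}\Big\|.
\]
Each coordinate of a summand is centred, and is a fixed function times the indicator of a set in a VC class. For
such a class with envelope $F$, the expected supremum of the average is $O(\|F\|_2/\sqrt n)$
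\citep[Theorems 2.6.7 and 2.14.1]{vdvw1996}. Here $\|F\|_2=O(\sqrt c)$. Thus
\begin{equation}
\label{eq:grad}
\|(\nabla\Psi_I-\nabla\Psi_{\mathrm{or}})(\theta^*)\|=O_P\Big(\frac{H_n+L}{nc^2}+\sqrt{\frac cn}\Big).
\end{equation}

The Hessians do not involve the labels. On $\Theta$, that of $\Psi_I$ dominates a constant multiple of
$n^{-1}\sum_i\phi_i\phi_i^\top\mathbf 1\{|d_i^*|>2c\}$. Hence, for small $c$, both losses are $\lambda$-strongly
convex on $\Theta$ with probability tending to one, for a fixed $\lambda>0$. In that case
$\|\check\theta-\theta\|\le\|\nabla\Psi_I(\theta)\|/\lambda$ for all $\theta\in\Theta$. Taking $\theta=\theta^*$ and
using $\nabla\Psi_{\mathrm{or}}(\theta^*)=O_P(n^{-1/2})$ proves (b).

For (c), take $\theta=\hat\theta^{\mathrm{or}}$. This point is within $O_P(n^{-1/2})$ of $\theta^*$, so with
probability tending to one it is interior and $\nabla\Psi_{\mathrm{or}}$ vanishes there. The two Hessians differ by
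$O_P(c_n)$ uniformly on $\Theta$. With \eqref{eq:grad}, this gives
$\nabla\Psi_I(\hat\theta^{\mathrm{or}})=o_P(n^{-1/2})$.

(d) Put $A=B\|\theta_0\|$. Suppose $n\delta_n\to\infty$ and $6An\delta_n\le H_n$. Apply Lemma~\ref{lem:cover} with
$d=d(\theta_0)$ and $\bar d=(1-\delta_n)d$. Concavity of $g$ on $[0,\infty)$ gives $q_i\le\delta_n/2$, so
$\Prob(|\cF|>n\delta_n)\to0$ by Chebyshev's inequality. Since $\ell$ is $1$-Lipschitz,
$\imath\le An\delta_n+2A|\cF|$. Take $s=n\delta_n$, $\tau=H_n/2$ and $M=\lfloor e^{H_n}\rfloor-1$, and use the
uniform code on the resulting sets together with $\emptyset$. The mixture of flipped data from $\theta_0$ is then
within total variation $o(1)$ of clean data from $(1-\delta_n)\theta_0$.

If $H_n\ge\sqrt n$ along a subsequence, the choice $\delta_n=H_n/(6An)$ proves the claim about the rate. Otherwise
that claim follows from contiguity of the clean models at $\theta_0$ and $(1-n^{-1/2})\theta_0$.

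If $H_n\ne o(\sqrt n)$, take $\delta_n=c''/\sqrt n$ along a subsequence, with $c''>0$ small. Under both parameter
sequences, $\sqrt n(\hat\theta^{\mathrm{or}}-\theta_n^*)$ has the same centred normal limit. An estimator
equivalent to the oracle, centred at $\theta_0$ and scaled by $\sqrt n$, would therefore have two limit laws
differing by the shift $c''\theta_0$. This contradicts the vanishing total variation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The nonempty compact subsets of $\Theta$ form a compact space in the Hausdorff metric. On it, $\rad$, $J$ and the
empirical version $J_n$ of $J$ are Lipschitz, uniformly in $n$. Consequently $\varrho$ is right-continuous, and
$\sup_K|J_n(K)-J(K)|\to0$ in probability.

(a) Let
\[
\widehat K_R=\{\theta\in\widehat K:\cL\le\cE(d(\theta))+Rn+n^{2/3}\}.
\]
Let $\bar\theta$ attain $\rad\widehat K_R$, with $\bar\theta=0$ if the set is empty. By Lemma~\ref{lem:sandwich} and
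\eqref{eq:loss}, $\theta^\circ\in\widehat K_R$ with probability tending to one, uniformly. On that event $\cL=O(n)$.

Fix $\epsilon>0$ and an $\epsilon$-net $K'\subseteq\widehat K_R$ of size bounded in terms of $\epsilon$ and
$\Theta$. By \eqref{eq:sandwich},
\begin{align*}
\sum_i\max_{\theta\in\widehat K_R}h(\phi_i^\top\theta)
&\le nB\epsilon+\cE(f)+\sum_{\theta\in K'}D(d(\theta),f)\\
&\le nB\epsilon+\min_{\theta\in\widehat K_R}\cE(d(\theta))+Rn+o(n).
\end{align*}
As $\epsilon$ is arbitrary, $J(\widehat K_R)\le R+o_P(1)$. Hence $\rad\widehat K_R\le\varrho(R)+o_P(1)$. Choosing
$\theta^\circ$ within $1/(Bn)$ of $\theta^*$ completes the proof.

(b) Choose $K$ with $J(K)\le R'$ and $\rad K>t$. Passing to a fine finite subset preserves both properties, so let
$K=\{\theta_1,\dots,\theta_k\}$. With probability tending to one, Theorem~\ref{thm:limit} applies to the vectors
$d(\theta_j)$ with $M=\lfloor e^{Rn}/k\rfloor$. The $k$ mixtures, as joint laws of features and labels, are then
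within $o(1)$ of a common law. Every estimate is farther than $t$ from some $\theta_j$. Under the common law, one
fixed $j$ has this property with probability at least $1/k$. Under the $j$th mixture the error probability is thus
at least $1/k-o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Write $\kappa=\kappa_n$ and $\hat\kappa=\|\hat\theta\|$. Constants may depend on $p$ and $\gamma$. We have
\[
\int_\Real h=2\int_0^\infty\Big(\log(1+e^{-t})+\frac t{1+e^t}\Big)dt=\frac{\pi^2}3.
\]
The function $\bar h(s)=\Ex h(s\phi^\top\vartheta)$ is positive and decreasing on $[0,\infty)$. By dominated
convergence, $s\bar h(s)\to\nu(0)\pi^2/3$ as $s\to\infty$.

For $\theta\in\cN\cup\{\theta^*\}$ consider the three sums
\[
\sum_ih(\phi_i^\top\theta),\qquad\sum_i\min\{h(\phi_i^\top\theta),h(d_i^*)\},\qquad
\sum_i|h(\phi_i^\top\theta)-h(d_i^*)|.
\]
Their terms are i.i.d.\ and lie in $[0,1]$. By Bernstein's inequality and a union bound, with probability tending
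to one every such sum $S$ satisfies $|S-\Ex S|\le C(\sqrt{L\,\Ex S}+L)$. Then $\Ex S\le2S+CL$, and
$S-\Ex S=o(H_n^*)$ whenever $S$ or $\Ex S$ is $O(H_n^*)$. In particular $\cE^*=(1+o(1))H_n^*$. Work on this event
and on that of Theorem~\ref{thm:main}(b). Since $L^2=o(H_n^*)$,
\begin{equation}
\label{eq:grow}
\Delta(\hat d,d^*)\le H_n+CL\sqrt{n/\kappa}=(\gamma+o(1))H_n^*.
\end{equation}

\emph{Scale.} We have $\cE^*-1\le\cE(\hat d)\le\cE^*+\Delta(\hat d,d^*)$. Therefore
\[
1-o(1)\le n\bar h(\hat\kappa)/H_n^*\le1+\gamma+o(1).
\]
This forces $\hat\kappa\to\infty$, so the ratio is asymptotic to $\kappa/\hat\kappa$. The bounds in (a) follow.

\emph{A first bound on the angle.} Let $\gamma<1$, and let $\omega\in[0,\pi/2]$ be the angle between the lines of
$\hat\theta$ and $\vartheta$. At $\hat\theta$, the second sum equals
\[
\cE^*-D(d^*,\hat d)\ge(1-\gamma-o(1))H_n^*.
\]
For a fixed $\theta$ of norm $\hat\kappa$ at angle $\omega>0$, the pair $(\phi^\top\theta,\phi^\top\theta^*)$ has
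density at most $C/(\kappa\hat\kappa\sin\omega)$. Also $\iint\min\{h(s),h(t)\}\,ds\,dt\le(\int\sqrt h)^2<\infty$. The
mean of the second sum is thus at most $Cn/(\kappa^2\sin\omega)$. Comparing the two bounds gives $\omega\le C/\kappa$.

\emph{The rate.} For one choice of sign, $\hat\theta=\alpha\kappa\vartheta+\beta u$, where $u\perp\vartheta$ is a
unit vector, $\alpha\in[\frac14,2]$ and $\beta=\hat\kappa\sin\omega\le C$. For a fresh $\phi$, put
$x=\kappa\phi^\top\vartheta$ and $z=\phi^\top u$. The region $1\le x\le2$, $\frac14\le|z|\le\frac12$ has probability
at least $c'/\kappa$, and the law is symmetric in $z$. On this region, \eqref{eq:hlower} gives
\[
|h(\alpha x+\beta z)-h(x)|+|h(\alpha x-\beta z)-h(x)|\ge|h(\alpha x+\beta z)-h(\alpha x-\beta z)|\ge c'\beta.
\]
So the mean of the third sum is at least $c''n\omega$. The sum itself is at most $2\Delta(\hat d,d^*)$. Hence
$n\omega\le C(\Delta(\hat d,d^*)+L)$, and \eqref{eq:grow} gives the stated rate.

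Since $\kappa\omega\le C$, the signs of $\hat d_i$ and $d_i^*$ agree whenever $|d_i^*|$ exceeds a constant. By
\eqref{eq:flags}, there are at most $Cn/\kappa$ flag errors with probability tending to one. The algorithm therefore
selects this sign, which proves (b).

\emph{Lower bounds.} Suppose $\sum_iq_i\le(\rho-\epsilon)n$ in the proof of Theorem~\ref{thm:limit}. We may then
take $s=\rho n$ there, and by Hoeffding's inequality this adds at most $e^{-2n\epsilon^2}$ to the total variation.
Note also that $q_i\le(1-|g(\bar d_i)|)/2$ whenever $\bar d_i$ and $d_i$ have the same sign. In both constructions
below $|\bar d_i|\to\infty$ in probability, so these indices contribute $o_P(n)$ to $\sum_iq_i$. We take
$M=\lfloor e^{H_n}/2\rfloor$.

For the converse in (a), take $d^1=d^*$ and $d^2=\bar d=d^*/(1+\gamma')$. Then $J=(\gamma'+o_P(1))H_n^*$ and all
signs agree. Theorem~\ref{thm:limit} applies with probability tending to one.

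For (c), take two directions at angle $2t$, both with signal $\kappa$, and let $d^1,d^2$ be their margins. Then
\[
J\le\max\{\cE(d^1),\cE(d^2)\}=(1+o_P(1))H_n^*.
\]
Give $\bar d_i$ the sign of $d_i^1$ for odd $i$ and that of $d_i^2$ for even $i$. The two directions disagree with
probability $2t/\pi$. For each of them, $n^{-1}\sum_iq_i\le t/\pi+o_P(1)$, and $t/\pi<\rho$. Theorem~\ref{thm:limit}
now gives two mixtures of admissible rules within total variation $o(1)$ of each other. Every estimate makes an
angle of at least $t$ with one of the two directions, which proves (c).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:borel}]
List the finite unions of rational boxes as $\mathcal A_1,\mathcal A_2,\dots$. Draw $j$ with probability $2^{-j}$, a
size $s$ uniformly from $\{0,\dots,n\}$, and a uniform subset of that size. Let $\mu$ be the law of the symmetric
difference between this subset and $\{i:\phi_i\in\mathcal A_j\}$.

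For $0<\epsilon<\frac12$, some $j$ has $\Prob(\phi\in\mathcal A\triangle\mathcal A_j)<\epsilon$. With probability
tending to one, at most $\epsilon n$ features fall in that set, and then
\[
H(\cF^*)\le j\log2+\log(n+1)+n\epsilon\log(e/\epsilon).
\]
Hence $H(\cF^*)=o_P(n)$, so Assumption~\ref{ass:flips} holds for some $H_n=o(n)$ and some $\rho<\frac12$. Apply
Theorem~\ref{thm:rate}(a) and \eqref{eq:pilot}.
\end{proof}

\end{document}
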